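# A SECOND-MOMENT PROOF OF THE CENTRAL LIMIT THEOREM FOR MARGINAL INTEGRATION HAZARD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the central limit theorem of Linton, Nielsen and van de Geer for marginal integration estimators of a marker-dependent hazard. As in their work, the data are i.i.d. counting processes with $d$ time-varying covariates, the hazard and exposure are positive and $r$ times continuously differentiable, the kernel is smooth and of order $r$, and the bandwidth is of order $n^{-1/(2r+1)}$. The integrating measure has square integrable marginal densities, is supported away from the boundary and is estimated at rate root $n$ in Kolmogorov distance. One integration by parts and one mean squared error bound reduce the estimator to an average of independent variables. The proof needs no exponential inequality, no empirical process theory and no nonpredictable integrand. It also removes the original stochastic equicontinuity assumption and relaxes the condition $2r+1>3(d+1)$ to $2r\ge 3d$.

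*AMS 2000 subject classifications.* 62G05, 62M09.

*Key words and phrases.* Additive model, counting process, kernel, marginal integration, multiplicative model, predictability.

**1. Introduction.** Consider an individual who carries a $d$-dimensional marker process $Z$ and who, while at risk, fails at time $t$ at the rate

$$\lambda(t|Z)=\alpha(t,Z(t)) \tag{1}$$

for an unknown smooth function $\alpha$. Nonparametric estimation in this model goes back to Beran (1981), and time-varying markers were admitted by McKeague and Utikal (1990) and Nielsen and Linton (1995). The accuracy of their estimators deteriorates as $d$ grows. Marginal integration, introduced for regression by Newey (1994), Tjøstheim and Auestad (1994) and Linton and Nielsen (1995), restores the one-dimensional rate by averaging over all arguments but one. Linton, Nielsen and van de Geer (2003), hereafter LNG, carried the method over to (1). Their main result, Theorem 1, gives the normal limits of the averaged estimator and of the additive and multiplicative hazards assembled from it.

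The proof in LNG rests on three substantial arguments. Uniform rates for the kernel estimator and its derivatives are obtained by combining a covering argument with a martingale exponential inequality based on van de Geer (1995). Stochastic equicontinuity then replaces the estimated integrating measure by its limit. Finally, because the estimated exposure depends on the future, the leading term is a martingale integral with a nonpredictable integrand. This is handled by leave-one-out approximations and a lemma from a longer version of that paper. Mammen and Nielsen (2007) later gave a general method for such integrands. Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) and Bischofberger, Hiabu, Mammen and Nielsen (2025) study a different class of estimators, based on smooth backfitting. We know of no other proof of the theorem of LNG.

We prove the whole theorem, under the somewhat weaker conditions of Section 4, without any of these three arguments. The estimator is a ratio of occurrence to exposure, and we linearize it before any martingale appears. The error of linearization is dominated by a smooth function $G$, the sum of the squared errors of numerator and denominator. The expected absolute values of $G$ and its derivatives are bounded by second moments at a single point. One integration by parts then keeps the denominator away from zero, controls the remainder and removes the estimated measure. What is left is an i.i.d. average, to which Lyapunov's theorem applies.

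The individual devices are known. Linearizing a ratio of kernel estimators is the approach of Newey (1994) in regression, where the remainder is controlled by uniform convergence rates. The same linear combination of occurrence and exposure appears in Hiabu, Mammen, Martínez-Miranda and Nielsen (2021). Our Lemma 1 is an elementary form of the Koksma–Hlawka inequality [Hlawka (1961), Zaremba (1968)], and Nadaraya (1965) already used integration by parts against a Kolmogorov distance in kernel estimation. Applying such an inequality to a square is the device of Gallagher (1967) for the large sieve. Our contribution is to combine them so that they replace the machinery above. We do not revisit the uniform rates or the backfitting results of LNG.

**2. The hazard model.**

2.1. *Counting processes.* Let $(N_i,Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. processes on a finite interval $[0,T]$, adapted to a right-continuous complete filtration. The counting process $N_i$ may jump any number of times. The at-risk indicator $Y_i\in\{0,1\}$ and the marker $Z_i\in\mathbb R^d$, $d\ge1$, are predictable. Put $X_i(t)=(t,Z_i(t))$. We assume that $N_i$ has intensity

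$$\lambda_i(t)=\alpha(X_i(t))Y_i(t), \tag{2}$$

so that $M_i=N_i-\Lambda_i$ is a local martingale, where $\Lambda_i(t)=\int_0^t\lambda_i(s)\,ds$. Independent right censoring and left truncation enter through $Y_i$.

2.2. *Target functionals.* Write $x=(x_0,\dots,x_d)$, with $x_0$ the time coordinate, and let $x_{-j}$ be $x$ with its $j$th coordinate deleted. Given a probability measure $Q$ on $\mathbb R^{d+1}$, let $Q_{-j}$ be its marginal for $x_{-j}$. The basic targets are

$$\alpha_{Q_{-j}}(x_j)=\int\alpha(x)\,dQ_{-j}(x_{-j}),\qquad c=\int\alpha\,dQ .$$

From them one forms

$$
\begin{aligned}
\alpha^A_{Q_{-j}}&=\alpha_{Q_{-j}}-c, &\qquad \alpha_A(x)&=c+\sum_{j=0}^d\alpha^A_{Q_{-j}}(x_j),\\
\alpha^M_{Q_{-j}}&=\alpha_{Q_{-j}}/c, &\qquad \alpha_M(x)&=c\prod_{j=0}^d\alpha^M_{Q_{-j}}(x_j).
\end{aligned}\tag{3}
$$

If $Q$ is a product measure, then $\alpha_A=\alpha$ for additive $\alpha$ and $\alpha_M=\alpha$ for multiplicative $\alpha$. Neither structure is assumed below.

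**3. Estimation.** For a kernel $k$ and bandwidth $b$, let $k_b(t)=b^{-1}k(t/b)$ and $K_b(u)=\prod_{j=0}^dk_b(u_j)$. The estimator of Nielsen and Linton (1995) is $\widehat\alpha=\widehat o/\widehat e$, where

$$
\begin{aligned}
\widehat o(x)&=\frac1n\sum_{i=1}^n\int_0^TK_b(x-X_i(s))\,dN_i(s),\\
\widehat e(x)&=\frac1n\sum_{i=1}^n\int_0^TK_b(x-X_i(s))Y_i(s)\,ds .
\end{aligned}
$$

Its value where $\widehat e=0$ is immaterial. For a possibly random probability measure $\widehat Q$ with marginals $\widehat Q_{-j}$, the marginal integration estimator is

$$\widehat\alpha_{Q_{-j}}(x_j)=\int\widehat\alpha(x)\,d\widehat Q_{-j}(x_{-j}).$$

Let $\widehat c$ be an estimator of $c$. LNG use $\int\widehat\alpha\,d\widehat Q$, possibly with another bandwidth, but only its rate will matter. Substituting $\widehat\alpha_{Q_{-j}}$ and $\widehat c$ in (3) defines $\widehat\alpha^A_{Q_{-j}}$, $\widehat\alpha^M_{Q_{-j}}$, $\widehat\alpha_A$ and $\widehat\alpha_M$.

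**4. Asymptotic properties.** We use the same symbol for a probability measure and its distribution function. Our assumptions are as follows.

(A1) The process $X_i$ takes values in a compact rectangle $\mathcal X=[0,T]\times\mathcal Z$. Given $Y_i(t)=1$, the marker $Z_i(t)$ has a Lebesgue density $f_t$. The exposure is $e(t,z)=f_t(z)E[Y_i(t)]$, and the occurrence is $o=\alpha e$.

(A2) The measure $Q$ is carried by a compact rectangle $I=I_0\times\cdots\times I_d$ in the interior of $\mathcal X$. Each $Q_{-j}$ has a square integrable density $q_{-j}$ on $I_{-j}=\prod_{l\ne j}I_l$.

(A3) The functions $\alpha$ and $e$ are strictly positive and $r$ times continuously differentiable on $\mathcal X$, where $r$ is an even integer with $2r\ge3d$.

(A4) The kernel $k$ is symmetric, continuously differentiable on $\mathbb R$ and zero outside $[-1,1]$. It satisfies $\int k=1$ and $\int t^pk(t)\,dt=0$ for $1\le p<r$. We write $\mu_r(k)=\int t^rk(t)\,dt$.

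(A5) The measure $\widehat Q$ is carried by $I$, and $\delta_n=\sup_{x\in I}|\widehat Q(x)-Q(x)|=O_P(n^{-1/2})$.

These conditions hold in the setting of Theorem 1 of LNG. We have spelled out three points that are implicit there. The kernel integrates to one. The strict inclusion of $I$ in the support means inclusion in the interior, as their exclusion of boundary effects requires. Square integrability of $q_{-j}$ is equivalent to finiteness of their asymptotic variance $v_j$, given below, because $\alpha/e$ is bounded away from zero and infinity.

In other respects we assume less. LNG require $2r+1>3(d+1)$, about $r$ derivatives of $k$, a product measure $Q$ with density bounded below, and stochastic equicontinuity of $\sqrt n(\widehat Q_{-j}-Q_{-j})$ on a Sobolev ball. Our conditions admit, for instance, one marker and a second-order kernel, which theirs exclude. As in LNG, $\widehat Q$ may depend on the data in any way.

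Define

$$\beta=\frac{\mu_r(k)}{r!\,e}\sum_{l=0}^d\left(\frac{\partial^r o}{\partial x_l^r}-\alpha\,\frac{\partial^r e}{\partial x_l^r}\right).$$

THEOREM 1. *Assume* (A1)–(A5), *and let $n^{1/(2r+1)}b\to\gamma\in(0,\infty)$. The functions*

$$m_j(x_j)=\gamma^r\int\beta(x)\,dQ_{-j}(x_{-j}),\qquad v_j(x_j)=\gamma^{-1}\|k\|_2^2\int_{I_{-j}}\frac{\alpha(x)q_{-j}^2(x_{-j})}{e(x)}\,dx_{-j}$$

*are bounded and continuous on $I_j$. For every $x\in I$,*

$$n^{r/(2r+1)}(\widehat\alpha_{Q_{-j}}-\alpha_{Q_{-j}})(x_j)\Rightarrow N[m_j(x_j),v_j(x_j)], \tag{4}$$

*jointly in $j=0,\dots,d$ and with independent limits. If in addition $\widehat c-c=O_P(n^{-1/2})$, then*

$$n^{r/(2r+1)}(\widehat\alpha^A_{Q_{-j}}-\alpha^A_{Q_{-j}})(x_j)\Rightarrow N[m_j(x_j),v_j(x_j)], \tag{5}$$

$$n^{r/(2r+1)}(\widehat\alpha^M_{Q_{-j}}-\alpha^M_{Q_{-j}})(x_j)\Rightarrow N[m_j(x_j)/c,\;v_j(x_j)/c^2], \tag{6}$$

$$n^{r/(2r+1)}(\widehat\alpha_A-\alpha_A)(x)\Rightarrow N\Big[\sum_{j=0}^dm_j(x_j),\;\sum_{j=0}^dv_j(x_j)\Big], \tag{7}$$

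$$n^{r/(2r+1)}(\widehat\alpha_M-\alpha_M)(x)\Rightarrow N\Big[\sum_{j=0}^dm_j(x_j)s_j(x_{-j}),\;\sum_{j=0}^dv_j(x_j)s_j^2(x_{-j})\Big], \tag{8}$$

*where $s_j(x_{-j})=c^{-d}\prod_{l\ne j}\alpha_{Q_{-l}}(x_l)$.*

The proof never differentiates the ratio $\widehat\alpha$. It integrates only deterministic functions of $X_i(s)$ against $M_i$, so the question of predictability does not arise.

## APPENDIX

The letter $C$ denotes constants that do not depend on $n$. We write $D^a$ for the partial derivative with multi-index $a$, $*$ for convolution and $\|\cdot\|_p$ for Lebesgue norms. The functions $\alpha$, $e$ and $o$ are set to zero outside $\mathcal X$.

Fix a compact rectangle $J$ that contains $I$ in its interior and lies in the interior of $\mathcal X$. Take $n$ so large that $b<1$ and $J+[-b,b]^{d+1}\subset\mathcal X$. The bandwidth condition and $r\ge 3d/2>d$ give

$$n^{-1}\asymp b^{2r+1},\qquad r\ge d+1. \tag{9}$$

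**Preliminary results.** For a bounded Borel function $g$, put

$$N_i[g]=\int_0^Tg(X_i(s))\,dN_i(s),\qquad Y_i[g]=\int_0^Tg(X_i(s))Y_i(s)\,ds,$$

and $M_i[g]=N_i[g]-Y_i[\alpha g]$. Since $\lambda_i$ is bounded, $M_i$ is a square integrable martingale with predictable variation $\Lambda_i$ [Andersen, Borgan, Gill and Keiding (1993), Chapter II]. Fubini's theorem and the martingale isometry therefore give

$$EY_i[g]=\int ge,\qquad EN_i[g]=\int go,\qquad E\{M_i[g]M_i[h]\}=\int gho. \tag{10}$$

The Cauchy–Schwarz inequality in $s$ gives $Y_i[g]^2\le T\,Y_i[g^2]$, and hence

$$EY_i[g]^2+EM_i[g]^2+EN_i[g]^2\le C\|g\|_2^2. \tag{11}$$

Also, $N_i(T)$ has moments of all orders. Indeed,

$$2^{N_i(t)}\exp\{-\Lambda_i(t)\}=1+\int_0^t2^{N_i(s-)}\exp\{-\Lambda_i(s)\}\,dM_i(s)$$

is a nonnegative local martingale, so $E2^{N_i(T)}\le\exp(T\|\alpha\|_\infty)$.

By (A4), $\int u^aK_1(u)\,du=0$ for $1\le|a|\le r$ unless one entry of $a$ equals $r$. Taylor's formula thus gives, uniformly on $J$,

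$$
\begin{aligned}
K_b*f-f&=O(b^p)&&\text{if }f\in C^p(\mathcal X),\ 1\le p\le r,\\
K_b*f-f&=b^r\frac{\mu_r(k)}{r!}\sum_{l=0}^d\frac{\partial^rf}{\partial x_l^r}+o(b^r)&&\text{if }f\in C^r(\mathcal X).
\end{aligned}\tag{12}
$$

We need two lemmas. The first is deterministic.

LEMMA 1. *Let $A$ and $A'$ be compact rectangles in $\mathbb R^d$, with $A$ in the interior of $A'$. For a function $g$ with continuous derivatives $D^ag$, $a\in\{0,1\}^d$, on $A'$, put*

$$V(g)=\sum_{a\in\{0,1\}^d}\int_{A'}|D^ag|.$$

*There is a constant $C$, depending only on $A$ and $A'$, such that, for all probability measures $F_1,F_2$ on $A$,*

$$\sup_A|g|\le CV(g),\qquad \Big|\int g\,d(F_1-F_2)\Big|\le CV(g)\sup_{z\in\mathbb R^d}|F_1(z)-F_2(z)|.$$

PROOF. Fix a smooth function $\chi$ that equals one on $A$ and has compact support in the interior of $A'$. Let $\psi=(-1)^dD^{(1,\dots,1)}(\chi g)$. Leibniz's rule gives $\|\psi\|_1\le CV(g)$. The fundamental theorem of calculus, applied in each coordinate, gives

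$$g(y)=\int \mathbf 1\{y\le z\}\,\psi(z)\,dz,\qquad y\in A,$$

where the inequality is coordinatewise. This proves the first bound. Integrating in $y$ gives $\int g\,d(F_1-F_2)=\int\{F_1(z)-F_2(z)\}\psi(z)\,dz$, which proves the second. $\square$

LEMMA 2. *Under the conditions of Theorem* 1, *let $\Delta$ be either $\widehat o-o$ or $\widehat e-e$. For $a\in\{0,1\}^{d+1}$ with $|a|\le d$,*

$$\sup_{x\in J}E\{D^a\Delta(x)\}^2\le Cb^{2r-d-2|a|}.$$

PROOF. The statistic $D^a\widehat o(x)$ is the average of the i.i.d. variables $N_i[(D^aK_b)(x-\cdot)]$. By (11) and (9), its variance is at most

$$Cn^{-1}\|D^aK_b\|_2^2\le Cn^{-1}b^{-d-1-2|a|}\le Cb^{2r-d-2|a|}.$$

By (10) and integration by parts, its mean is $(K_b*D^ao)(x)$. By (12), this differs from $D^ao(x)$ by $O(b^{r-|a|})$, so the squared bias obeys the same bound. For $\widehat e$, replace $N_i$ by $Y_i$ and $o$ by $e$. $\square$

PROOF OF THEOREM 1. The functions $\beta$ and $\alpha/e$ are uniformly continuous on $I$, and $q_{-j}$ and $q_{-j}^2$ are integrable. Hence $m_j$ and $v_j$ are bounded and continuous.

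Fix $x\in I$. For $y\in\mathbb R^d$, let $(x_j,y)$ be the point with $j$th coordinate $x_j$ and remaining coordinates $y$. Define

$$L=\frac{\widehat o-\alpha\widehat e}{e}=\frac{(\widehat o-o)-\alpha(\widehat e-e)}{e},\qquad \ell_j=\int L(x_j,y)\,dQ_{-j}(y).$$

Assertion (4) follows from the two statements

$$(\widehat\alpha_{Q_{-j}}-\alpha_{Q_{-j}})(x_j)=\ell_j+O_P(n^{-1/2}), \tag{13}$$

$$n^{r/(2r+1)}(\ell_j)_{j=0}^d\Rightarrow N\big[(m_j(x_j))_{j=0}^d,\ \operatorname{diag}(v_j(x_j))_{j=0}^d\big]. \tag{14}$$

PROOF OF (13). Fix $j$, and regard every function as a function of $y$ through the argument $(x_j,y)$. We use Lemma 1 with $A=I_{-j}$ and $A'=J_{-j}$. Since $\widehat Q$ and $Q$ are carried by $I$, the difference $\widehat Q_{-j}(z)-Q_{-j}(z)$ is either zero or a value of $\widehat Q-Q$ at a point of $I$. It is therefore at most $\delta_n$ in absolute value.

Put $G=(\widehat o-o)^2+(\widehat e-e)^2$. For $a\in\{0,1\}^d$ and either choice of $\Delta$, Leibniz's rule, the Cauchy–Schwarz inequality and Lemma 2 give, uniformly on $J_{-j}$,

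$$E|D^a(\Delta^2)|\le\sum_{a'\le a}E|D^{a'}\Delta\cdot D^{a-a'}\Delta|\le Cb^{2r-d-|a|}.$$

Likewise $E|D^aL|\le Cb^{r-d/2-|a|}$, because $1/e$ and $\alpha/e$ have bounded derivatives up to order $d$. Integrating these bounds, we obtain

$$EV(L)\le Cb^{r-3d/2},\qquad EV(G)\le Cb^{2r-2d},\qquad E\int G\,dQ_{-j}\le Cb^{2r-d}.$$

By Markov's inequality, (A3) and (9),

$$V(L)=O_P(1),\qquad V(G)=o_P(1),\qquad\int G\,dQ_{-j}=O_P(b^{r+1})=o_P(n^{-1/2}). \tag{15}$$

The first bound of Lemma 1 now shows that $\sup_{I_{-j}}G=o_P(1)$. So, with probability tending to one, $\widehat e\ge e/2$ throughout $I_{-j}$. On this event $\widehat\alpha-\alpha=eL/\widehat e$, and therefore

$$|\widehat\alpha-\alpha-L|=\frac{|L|\,|\widehat e-e|}{\widehat e}\le CG\qquad\text{on }I_{-j}.$$

On the same event, the second bound of Lemma 1, applied to $\alpha+L$ and to $G$, gives

$$
\begin{aligned}
\big|(\widehat\alpha_{Q_{-j}}-\alpha_{Q_{-j}})(x_j)-\ell_j\big|
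&\le\Big|\int(\alpha+L)\,d(\widehat Q_{-j}-Q_{-j})\Big|+C\int G\,d\widehat Q_{-j}\\
&\le C\delta_n\{V(\alpha)+V(L)+V(G)\}+C\int G\,dQ_{-j}.
\end{aligned}
$$

The right-hand side is $O_P(n^{-1/2})$ by (A5) and (15). $\square$

PROOF OF (14). Let $w_j(y)=q_{-j}(y)/e(x_j,y)$ on $I_{-j}$ and $w_j=0$ elsewhere, so that $w_j\in L_2(\mathbb R^d)$. By Fubini's theorem, $\ell_j=n^{-1}\sum_{i=1}^n\xi_{ij}$ with $\xi_{ij}=M_i[H_j]+Y_i[B_j]$, where

$$
\begin{aligned}
H_j(u)&=\int K_b((x_j,y)-u)\,w_j(y)\,dy,\\
B_j(u)&=\int K_b((x_j,y)-u)\{\alpha(u)-\alpha(x_j,y)\}\,w_j(y)\,dy.
\end{aligned}
$$

These functions are deterministic, so the vectors $(\xi_{i0},\dots,\xi_{id})$ are i.i.d. for each $n$.

Let $\kappa_b$ be the product of $d$ copies of $k_b$. Since $k$ is symmetric and $\alpha$ is Lipschitz on $\mathcal X$,

$$H_j(u)=k_b(x_j-u_j)\,(\kappa_b*w_j)(u_{-j}),\qquad |B_j(u)|\le Cb\,|k_b(x_j-u_j)|\,(|\kappa_b|*w_j)(u_{-j}).$$

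The function $|\kappa_b|*w_j$ has $L_2$ norm at most $\|\kappa_b\|_1\|w_j\|_2\le C$ and supremum at most $\|\kappa_b\|_2\|w_j\|_2\le Cb^{-d/2}$. Hence

$$\|H_j\|_2\le Cb^{-1/2},\qquad\|B_j\|_2\le Cb^{1/2},\qquad\|H_j\|_\infty+\|B_j\|_\infty\le Cb^{-1-d/2}. \tag{16}$$

*Means.* By (10), $EL=(K_b*o-\alpha\,K_b*e)/e$. By (12), this equals $b^r\beta+o(b^r)$ uniformly on $I$. Thus $n^{r/(2r+1)}E\ell_j\to m_j(x_j)$.

*Covariances.* By (11) and (16), $bEM_1[H_j]^2=O(1)$ and $bEY_1[B_j]^2=O(b^2)$. The Cauchy–Schwarz inequality and (10) then give

$$b\operatorname{cov}(\xi_{1j},\xi_{1l})=b\int H_jH_l\,o+O(b).$$

Put $\overline H_j(u)=k_b(x_j-u_j)w_j(u_{-j})$. Since $\int\kappa_b=1$ and translation is continuous in $L_2$,

$$b^{1/2}\|H_j-\overline H_j\|_2=\|k\|_2\,\|\kappa_b*w_j-w_j\|_2\to0.$$

We may therefore replace $H_j,H_l$ by $\overline H_j,\overline H_l$ in computing the limit. For $l=j$, dominated convergence gives

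$$b\int\overline H_j^2\,o=\iint k^2(t)\,w_j^2(y)\,o(x_j-bt,y)\,dt\,dy\to\gamma v_j(x_j).$$

For $l\ne j$, the function $\overline H_l$ vanishes unless $|u_l-x_l|\le b$. So, by the Cauchy–Schwarz inequality,

$$b\int|\overline H_j\overline H_l|\,o\le C\|w_l\|_2\Big\{\int_{|u_l-x_l|\le b}w_j^2(u_{-j})\,du_{-j}\Big\}^{1/2}\to0.$$

*Fourth moments.* By (16), $|\xi_{1j}|\le Cb^{-1-d/2}\{N_1(T)+1\}$. Since $EN_1(T)^4<\infty$, (9) gives

$$\sum_{i=1}^nE\big\{(b/n)^{1/2}(\xi_{ij}-E\xi_{ij})\big\}^4\le Cn^{-1}b^{-2d-2}\le Cb^{2r-2d-1}\to0.$$

Lyapunov's theorem and the Cramér–Wold device now show that the vector $(nb)^{1/2}(\ell_j-E\ell_j)_{j=0}^d$ has a centered normal limit with covariance matrix $\operatorname{diag}(\gamma v_j(x_j))_{j=0}^d$. Since $n^{r/(2r+1)}(nb)^{-1/2}\to\gamma^{-1/2}$, this proves (14), and with it (4). $\square$

PROOF OF (5)–(8). Put $\theta_j=\alpha_{Q_{-j}}(x_j)$. The four targets are

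$$\theta_j-c,\qquad\theta_j/c,\qquad\sum_{l=0}^d\theta_l-dc,\qquad c^{-d}\prod_{l=0}^d\theta_l.$$

They are smooth functions of $(\theta_0,\dots,\theta_d,c)$ because $c>0$. Their derivatives in $\theta_j$ are $1$, $1/c$, $1$ and $s_j(x_{-j})$, respectively. By assumption, $n^{r/(2r+1)}(\widehat c-c)\to0$ in probability. The delta method, applied to the joint convergence in (4), gives (5)–(8) and completes the proof of Theorem 1. $\square$

## REFERENCES

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. and KEIDING, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

BERAN, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Dept. Statist., Univ. California, Berkeley.

BISCHOFBERGER, S. M., HIABU, M., MAMMEN, E. and NIELSEN, J. P. (2025). Smooth backfitting for additive hazard rates. *Scand. J. Statist.* doi:10.1111/sjos.70004.

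GALLAGHER, P. X. (1967). The large sieve. *Mathematika* **14** 14–20.

HIABU, M., MAMMEN, E., MARTÍNEZ-MIRANDA, M. D. and NIELSEN, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components. *J. Amer. Statist. Assoc.* **116** 1983–1993.

HLAWKA, E. (1961). Funktionen von beschränkter Variation in der Theorie der Gleichverteilung. *Ann. Mat. Pura Appl.* **54** 325–333.

LINTON, O. B. and NIELSEN, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82** 93–100.

LINTON, O. B., NIELSEN, J. P. and VAN DE GEER, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. *Ann. Statist.* **31** 464–492.

MAMMEN, E. and NIELSEN, J. P. (2007). A general approach to the predictability issue in survival analysis with applications. *Biometrika* **94** 873–892.

MCKEAGUE, I. W. and UTIKAL, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18** 1172–1187.

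NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

NEWEY, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* **10** 233–253.

NIELSEN, J. P. and LINTON, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Ann. Statist.* **23** 1735–1748.

TJØSTHEIM, D. and AUESTAD, B. H. (1994). Nonparametric identification of nonlinear time series: Projections. *J. Amer. Statist. Assoc.* **89** 1398–1409.

VAN DE GEER, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23** 1779–1801.

ZAREMBA, S. K. (1968). Some applications of multidimensional integration by parts. *Ann. Polon. Math.* **21** 85–96.
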